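# Width of Points in Dynamic Streams: Upper and Lower Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

We study how to $(1+\epsilon)$-approximate the width of a multiset $S\subset[\Delta]^d$ in one pass over a stream of insertions and deletions. The dimension $d\ge2$ is fixed, and $|S|\le n$ when the width is requested. Andoni and Nguyễn showed that $\mathrm{poly}(1/\epsilon,\log n\Delta)$ space suffices.

We determine the space up to a power of $\log n$. For small $\epsilon$, and for $n$ between a fixed power of $\epsilon^{-1}\log\Delta$ and $\Delta^d$, it is
$$\epsilon^{-(d+1)/2}\cdot\log^{\Theta(d)}n\cdot\log\Delta$$
bits, with or without randomization. In particular, the exponent of the logarithm must grow with the dimension. For arbitrary subsets of $[\Delta]^d$, every constant-factor approximation already needs $\Omega(\log^{(d+1)/2}\Delta)$ bits.

The algorithm is deterministic. Up to polylogarithmic factors, its worst-case update time is $\epsilon^{-1/2}$ in every fixed dimension, and its evaluation time equals the size of its sketch.

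Additional Key Words and Phrases: width, dynamic streams, space lower bounds, submodularity, Chebyshev polynomials

## 1. INTRODUCTION

The width of a point set is the thickness of the thinnest slab containing it. When points are only inserted, coresets give a $(1+\epsilon)$-approximation while storing $(1/\epsilon)^{O(d)}$ points [Agarwal et al. 2004; Chan 2006]. Deletions make the problem harder, since the surviving points may lie in a very thin slab whose direction is revealed only at the end.

The first small-space algorithm with deletions is due to [Andoni and Nguyễn 2016]. Their main theorem is a randomized planar algorithm with $\mathrm{poly}(1/\epsilon,\log n\Delta)$ space, update time and evaluation time. It keeps the moments of $S$ up to degree $\Theta(\epsilon^{-1}\log n)$. These occupy $\Theta(\epsilon^{-3}\log^3n\log\Delta)$ bits, and every update touches all of them. They also give a deterministic algorithm for any fixed dimension, based on solving polynomial systems.

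[Chan 2016] extended the method to $\epsilon$-kernels and saved some logarithmic factors. [Chan 2017] then brought Chebyshev polynomials, whose degree needs to grow only like $\epsilon^{-1/2}$, to this family of problems. Two questions remain. What is the right dependence on $\epsilon$? And is the factor $\log^{\Theta(d)}n$ in a moment sketch an artifact of the method? We know of no earlier lower bound that answers either. Recent lower bounds for dynamic geometric streams, such as [Padaki et al. 2026], concern the diameter in high dimension.

We answer both questions. Write $\tilde O$ for bounds that omit powers of $\log n\Delta$.

- For $n\ge1/\epsilon$, a deterministic algorithm uses $O(\epsilon^{-(d+1)/2}\log^{d+1}n\log\Delta)$ bits, $\tilde O(\epsilon^{-1/2})$ time per update, and $\tilde O(\epsilon^{-(d+1)/2})$ time per evaluation (Theorem 2.1).
- For small $\epsilon$ and $\mathrm{poly}(\epsilon^{-1}\log\Delta)\le n\le\Delta^d$, every randomized algorithm needs $\Omega(\epsilon^{-(d+1)/2}\log^{(d-1)/2}n\log\Delta)$ bits. If its failure probability is at most $1/n$, it needs $\Omega(\epsilon^{-(d+1)/2}\log^{(d+1)/2}n\log\Delta)$ bits (Theorem 3.1).

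The lower bound is our main contribution. On the algorithmic side, the space bound comes from combining the moment sketch with Chan's use of Chebyshev polynomials, and our contribution is the update and evaluation times. We do not determine the exact exponent of $\log n$.

### 1.1. Techniques

The algorithm stores moments of degree $O(\epsilon^{-1/2}\log n)$ modulo small primes. Modulo a small prime, a batch of updates is just a short table of counts, and its moments can be computed quickly. This is a transposed form of the multimodular method of [Kedlaya and Umans 2011]. To evaluate the width, we make the set fat in the manner of [Barequet and Har-Peled 2001], and then apply the nearest-point construction of [Dudley 1974; Bronshteyn and Ivanov 1976]. As in [Chan 2016], the geometric steps access the points through their moments. We answer all the nearest-point queries together, in time nearly linear in the sketch size.

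For the lower bound, the usual approach is to delete points one at a time so that each deletion visibly changes some directional width. For constant $\epsilon$, each such deletion shrinks the volume of the convex hull by a constant factor. This approach therefore stops after $O(\log\Delta)$ points in every fixed dimension.

We instead insert a random multiset and assign each region a *cost*: the information that the memory holds about the region once everything outside it is known. This cost is submodular, as in the entropy bounds for index coding of [Blasiak et al. 2010]. After averaging over shears and translations, it is also nearly invariant under those maps.

A point at relative height $\Theta(\epsilon)$ above a slab has marginal cost $\Omega(1)$, because a width query detects it. We join this point to the slab by a tower of $J=\Theta(\log n)$ boxes, each half as wide as the one below. One box has relative height only $\epsilon/J$, so the algorithm is not required to detect it. Still, the marginal costs of the boxes must add up to $\Omega(1)$.

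Next we arrange $\Omega((J/\epsilon)^{(d+1)/2})$ sheared copies of each box along nested paraboloids. The copies preceding a given copy fit, after undoing its shear, into the slab and the lower part of the tower. By submodularity, each copy costs at least as much as the original box. The total cost of all copies is at most the memory size. Repeating the construction at $\Omega(\log\Delta/\log n)$ scales gives the bound.

### 1.2. Preliminaries

Logarithms are binary, $[N]=\{1,\dots,N\}$, and $|x|$ is the Euclidean norm. Hidden constants may depend on $d$, as may the exponent hidden in $\tilde O$.

*Definition 1.1.* For a unit vector $u$, let $W_u(S)=\max_{p,p'\in S}u\cdot(p-p')$. The *width* of $S$ is $W(S)=\min_uW_u(S)$. A number $w$ is a *$(1+\epsilon)$-approximation* if $W(S)\le w\le(1+\epsilon)W(S)$.

A stream inserts and deletes points of $[\Delta]^d$, and deletes only points that are present. We require $1\le|S|\le n$, counting multiplicity, when the width is requested. At other times $S$ may be larger. Our algorithm permits this, and the lower bound uses it. For sets with $n=\Delta^d$ the distinction disappears (see Corollary 3.2). *Space* means the number of bits held while the stream is processed.

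We use standard fast arithmetic [von zur Gathen and Gerhard 2013]. Integer multiplication and Chinese remaindering take nearly linear time. Polynomial multiplication, power series inversion and univariate multipoint evaluation take a nearly linear number of ring operations. We also use Chebyshev's estimate $\sum_{\pi\le P}\log\pi=\Theta(P)$, where $\pi$ ranges over primes, and the following offline result.

THEOREM 1.2 ([Arya et al. 2018, Theorem 3]). *For fixed $d$ and $\alpha>0$, the width of $N$ points in $\mathbb R^d$ can be computed with relative error $\epsilon$ in time $O(N\log(1/\epsilon)+\epsilon^{-(d-1)/2-\alpha})$.*

This theorem counts arithmetic operations at unit cost. We call it once per evaluation, and only for $d\ge3$. All our other time bounds account for the lengths of the numbers.

## 2. THE ALGORITHM

The algorithm has two parts:

- Maintain the counters $T_a=\sum_{p\in S}p_1^{a_1}\cdots p_d^{a_d}$ for $a\in\{0,\dots,K\}^d$.
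- On request, extract from them a small set of points that approximates every directional width of $S$.

THEOREM 2.1 (MAIN, UPPER BOUND). *Fix $d\ge2$. Let $0<\epsilon\le1$, $\Delta\ge2$ and $n\ge\max\{2,1/\epsilon\}$. There is a deterministic streaming algorithm that supports insertions and deletions and $(1+\epsilon)$-approximates the width using*
$$O(\epsilon^{-(d+1)/2}\log^{d+1}n\,\log\Delta)$$
*bits of space. Its worst-case update time is $\tilde O(\epsilon^{-1/2})$. An evaluation takes $\tilde O(\epsilon^{-(d+1)/2})$ time and temporary storage.*

Let $k_\beta=\lceil\beta^{-1/2}\log(4n/\beta)\rceil$. Choose $\gamma=\Theta(\epsilon)$ with a sufficiently small constant, so that $\gamma\le1/100$ and $\gamma^{-1/2}$ is an integer. Set $k=k_\gamma$ and $K=4k+1$. Then $\log n\le K=O(\epsilon^{-1/2}\log n)$. We call a rational number *short* if its numerator and denominator have $\tilde O(1)$ bits.

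### 2.1. Maintaining the counters

LEMMA 2.2. *The counters can be maintained implicitly in $O(K^{d+1}\log\Delta)$ bits with worst-case update time $\tilde O(K)$. Whenever $|S|\le n$, they can all be recovered in time $\tilde O(K^{d+1})$.*

PROOF. Choose $P=\Theta(K\log\Delta)$, with $P>K$, so that the product of the primes $\pi\le P$ exceeds $n\Delta^{dK}$. Store every counter modulo each of these primes. This takes $O(K^dP)$ bits. When $|S|\le n$, Chinese remaindering recovers the counters in time $\tilde O(K^{d+1})$.

If $K\le(\log\Delta)^{2d}$, we update all residues directly, in time $\tilde O(1)$. Otherwise we collect updates in batches of $K^d$ and process a batch one prime at a time.

For a prime $\pi$, form the table $\mathbb F_\pi^d\to\mathbb F_\pi$ holding the net number of insertions in each residue class. The contribution of the batch to the counters is obtained by applying the map
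$$(t_r)_{r\in\mathbb F_\pi}\longmapsto\Big(\sum_r t_rr^j\Big)_{0\le j\le K}$$
along each of the $d$ axes in turn. Its outputs are the first $K+1$ coefficients of $\sum_rt_r/(1-rX)$. They can be found in time $\tilde O(P)$ by adding the fractions in a balanced tree and inverting the denominator.

One prime therefore takes time $\tilde O(P^d)$. The working storage is $O(P^d\log P)=O(K^{d+1})$ bits, since $(\log\Delta)^d<\sqrt K$. The whole batch takes time $\tilde O(K^{d+1})$, which we spread over the next $K^d$ updates. Before recovering the counters, we finish the at most two pending batches. □

### 2.2. An oracle for nearly extreme points

A Chebyshev polynomial lets us place almost all the weight of a convex combination on points that nearly maximize a given function. Below, $\omega$ ranges over the $d+1$ functions $1,p_1,\dots,p_d$.

LEMMA 2.3. *Let $S\subset\mathbb R^d$ be a multiset with $1\le|S|\le n$, let $f:S\to[A,B]$ with $A<B$, and let $\beta\in\{\gamma,1/100\}$. Given the sums $\sum_{p\in S}\omega(p)f(p)^j$ for $j\le2k_\beta$, one can compute a point $q=\sum_p\nu_pp$, where $\nu$ is a probability distribution on $S$ satisfying*
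$$\sum_p\nu_pf(p)\ge\max_Sf-3\beta(B-A).$$
*If $A$, $B$, the coordinates and the values of $f$ are short and have a short common denominator, then the time is $\tilde O(k_\beta^2)$ and $q$ has $\tilde O(k_\beta)$ bits.*

PROOF. Rescale so that $[A,B]=[0,1]$. Let $\psi$ be the Chebyshev polynomial of degree $k_\beta$. We have $|\psi|\le1$ on $[0,1]$, while for $x\ge1+\beta$,
$$\psi(x)\ge\tfrac12(1+\sqrt\beta)^{k_\beta}\ge\tfrac12\,2^{k_\beta\sqrt\beta}\ge n/\beta.$$
For $-1\le i\le1/\beta$, define $Z_i=\sum_p\psi(1+f(p)-i\beta)^2$. Then $Z_{-1}\ge n/\beta>Z_{1/\beta}$. Bisection, which does not need monotonicity, finds an $i$ with $Z_i\ge n/\beta>Z_{i+1}$. Let $\nu_p=\psi(1+f(p)-i\beta)^2/Z_i$.

The bound on $Z_{i+1}$ gives $\max f<(i+2)\beta$. The bound on $Z_i$ shows that the points with $f(p)\le i\beta$ have total weight at most $\beta$. Hence the $\nu$-average of $\max f-f$ is at most $2\beta+\beta$.

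Each $Z_i$, and each coordinate of $Z_iq$, is a linear combination of the given sums. Its coefficients are those of $\psi(1+X-i\beta)^2$, which come from those of $\psi^2$ by one convolution. There are $O(k_\beta)$ coefficients of $\tilde O(k_\beta)$ bits each, and we try $O(\log(1/\beta))$ indices. □

We first use the oracle at constant accuracy to make the set fat.

LEMMA 2.4. *From the counters, in time $\tilde O(1)$, one can either certify that $W(S)=0$ or find an invertible affine map $\Phi$ with short coefficients such that $\Phi(S)\subset[-2,2]^d$ and $W(\Phi(S))\ge c_d$. Here $c_d>0$ depends only on $d$.*

PROOF. Let $o$ be the centroid of $S$, and let $\beta=1/100$ and $e=2k_\beta$. We construct vectors $v_i$ and affine functions $f_i$ for $i=1,\dots,d$.

In round $i$, take a nonzero rational vector $w$ orthogonal to $v_1,\dots,v_{i-1}$. Put $f(p)=w\cdot(p-o)$ and $\mu=\max_S|f|$. Since $e$ is even and at least $\log n$, the sum $Z=\sum_pf(p)^e$ lies in $[\mu^e,(2\mu)^e]$. If $Z=0$, the width is zero. Otherwise let $B$ be the least integer power of two with $B^e\ge Z$, so that $\mu\le B\le4\mu$.

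Since $f$ has mean zero, $r=\max_Sf-\min_Sf$ is at least $\mu$. Apply Lemma 2.3 to $f$ and $-f$ on $[-B,B]$. This gives $q^+,q^-\in\operatorname{conv}S$ with
$$f(q^+)-f(q^-)\ge r-12\beta B\ge r/2.$$
Set $v_i=q^+-q^-$ and $f_i=f/(f(q^+)-f(q^-))$. On $S$, the function $f_i$ has mean zero and varies by at most 2.

Let $\Phi=(f_1,\dots,f_d)$, so that $\Phi(S)\subset[-2,2]^d$. The linear part of $\Phi$ maps $v_1,\dots,v_d$ to the columns of a triangular matrix $G$ with unit diagonal and entries in $[-2,2]$. Thus $\Phi$ is invertible and $\|G^{-1}\|=O(1)$. Each column of $G$ is a difference of two points of $\operatorname{conv}\Phi(S)$. For every unit $u$, it follows that
$$W_u(\Phi(S))\ge\|G^{\mathsf T}u\|_\infty\ge1/(\sqrt d\,\|G^{-1}\|).$$

All the sums used have degree $O(\log n)$, at most $K$, and are computed from the counters by direct expansion. Each of the $d$ rounds increases bit lengths by a factor $\tilde O(1)$, so all numbers stay short. □

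### 2.3. Estimating the width

Let $S'=\Phi(S)$. Let $\mathcal Z$ consist of the points on the boundary of $[-3,3]^d$ whose coordinates are multiples of $\sqrt\gamma$. Then $|\mathcal Z|=O(\gamma^{-(d-1)/2})$. We will call the oracle once for each $z\in\mathcal Z$, and the next lemma prepares all these calls together.

LEMMA 2.5. *The sums $\sum_{p\in S'}\omega(p)|p-z|^{2j}$, for all $z\in\mathcal Z$, $j\le2k$ and $\omega$, can be computed in total time $\tilde O(K^{d+1})$.*

PROOF. Suppose we know weighted moments $\mu(a)$ of some coordinates $x_1,\dots,x_d$. Replacing $x_1$ by $x_1+cx_2^e$, where $c$ is short and $e\in\{0,1,2\}$, changes them to
$$\mu'(a)=\sum_{r=0}^{a_1}\binom{a_1}{r}c^r\mu(a_1-r,\ a_2+er,\ a_3,\dots,a_d).$$
Fix $ea_1+a_2$ and $a_3,\dots,a_d$. After dividing each moment by the factorial of its first index, this formula is a convolution in that index. So the substitution takes $O(K^{d-1})$ convolutions of length $O(K)$ with $\tilde O(K)$-bit entries, for a total time of $\tilde O(K^{d+1})$. For $e\le1$ it needs no moments of higher total degree. For $e=2$ it preserves $2a_1+a_2+\dots+a_d$.

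By Gaussian elimination, $\Phi$ is a composition of $O(1)$ coordinate swaps, scalings, and substitutions with $e\le1$. We thus obtain the moments of $S'$ up to total degree $K$. These include its $\omega$-weighted moments up to total degree $4k$.

Consider one facet of the cube, say one on which $z_1$ is fixed, and let $g(p)=(p_1-z_1)^2+p_2^2+\dots+p_d^2$. Translate the first coordinate by $-z_1$, square it by keeping only even exponents, and add $p_2^2,\dots,p_d^2$ to it by substitutions with $e=2$. This yields the weighted moments of $(g(p),p_2,\dots,p_d)$ up to total degree $2k$. Up to multinomial coefficients and powers of $-2$, these are the coefficients of the polynomials
$$G_j(z_2,\dots,z_d)=\sum_{p\in S'}\omega(p)\Big(g(p)-2\sum_{i\ge2}z_ip_i\Big)^j,\qquad j\le2k.$$

On this facet, $\mathcal Z$ is a grid of side $O(K)$. Multipoint evaluation, one variable at a time, evaluates $G_j$ on it in $\tilde O(K^{d-1})$ ring operations. After clearing denominators the values are integers of $\tilde O(K)$ bits, so we may work modulo a power of two of that length. Over all $j$, the time is $\tilde O(K^{d+1})$.

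Finally, $|p-z|^2$ differs from the expression in parentheses by $\sum_{i\ge2}z_i^2$, which does not depend on $p$. One more convolution for each $z$, in time $\tilde O(K^2)$, accounts for this shift. □

PROOF OF THEOREM 2.1. Lemma 2.2 gives the space and update bounds. To evaluate, recover the counters and apply Lemma 2.4. Unless the width is zero, apply Lemma 2.5. Then, for each $z\in\mathcal Z$, apply Lemma 2.3 to $S'$ with $f(p)=-|p-z|^2\in[-25d,0]$ and $\beta=\gamma$. The total time is $\tilde O(K^{d+1})$. By convexity, the resulting points $q_z\in\operatorname{conv}S'$ satisfy
$$|q_z-z|^2\le\min_{p\in S'}|p-z|^2+75d\gamma.$$

Fix a unit vector $u$, and let $p\in S'$ maximize $u\cdot p$. The ray from $p$ in direction $u$ leaves $[-3,3]^d$ at a point $z^*=p+tu$ with $t\ge1$. Choose $z\in\mathcal Z$ with $|z-z^*|^2\le d\gamma$, and let $v=p-q_z$. Then
$$75d\gamma\ge|q_z-z|^2-|p-z|^2=|v|^2+2v\cdot(z-z^*)+2t\,u\cdot v\ge-d\gamma+2t\,u\cdot v.$$
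Thus $u\cdot v\le38d\gamma$. Applying the same argument to $-u$, and choosing $\gamma$ so that $76d\gamma\le c_d\epsilon/8$, we get
$$(1-\epsilon/8)W_u(S')\le W_u(\{q_z\})\le W_u(S')\qquad\text{for all }u.$$

This property is preserved by invertible affine maps. So the $O(\epsilon^{-(d-1)/2})$ points $\Phi^{-1}(q_z)$ have width between $(1-\epsilon/8)W(S)$ and $W(S)$. Compute their width with relative error $\epsilon/8$, by rotating calipers if $d=2$ and by Theorem 1.2 with $\alpha=1/2$ otherwise. Dividing the result by $(1-\epsilon/8)^2$ gives a $(1+\epsilon)$-approximation. □

## 3. THE LOWER BOUND

The following bound holds for arbitrary one-pass algorithms, even with free access to a random string.

THEOREM 3.1 (MAIN, LOWER BOUND). *For every $d\ge2$ there are constants $\epsilon_0,c_1>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $0<\delta\le1/3$, $\Delta\ge2$ and $(c_1\epsilon^{-1}\log\Delta)^{c_1}\le n\le\Delta^d$. Every streaming algorithm that $(1+\epsilon)$-approximates the width with failure probability at most $\delta$ uses*
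$$\Omega\Big(\epsilon^{-(d+1)/2}\,\log^{(d-1)/2}n\,\log\Delta\cdot\min\{\log(1/\delta),\log n\}\Big)$$
*bits. For $\delta=1/3$, this holds even if no point ever has multiplicity above one.*

COROLLARY 3.2. *Fix $d\ge2$, and consider algorithms that handle arbitrary sets $S\subseteq[\Delta]^d$ and succeed with probability $2/3$. There is a constant $c>0$ such that, for large $\Delta$ and $\Delta^{-c}\le\epsilon\le\epsilon_0$, a $(1+\epsilon)$-approximation needs $\Omega((\epsilon^{-1}\log\Delta)^{(d+1)/2})$ bits. For every constant $\alpha>1$, an $\alpha$-approximation needs $\Omega_\alpha(\log^{(d+1)/2}\Delta)$ bits.*

Let $m=d-1$, and write points as $(x,y)\in\mathbb R^m\times\mathbb R$. Set $\Gamma=208d^3$, $\epsilon_0=1/(16\Gamma)$, and
$$J=\Big\lfloor\frac{\log n}{200d}\Big\rfloor,\quad h=\Big\lfloor\sqrt{\frac{J}{4\Gamma\epsilon}}\Big\rfloor,\quad\lambda=h^24^J,\quad D=\Gamma h^2\lambda,\quad I=\Big\lfloor\frac{\log\Delta}{50\log D}\Big\rfloor.$$
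The tower will have $J$ boxes of height $\lambda$, the slab will have thickness $D$, and there will be $I$ scales.

We take $c_1$ large in terms of $d$. Then $n$ and $\Delta$ are large, and $\epsilon^{-1}\log\Delta\le n^{1/c_1}\le\Delta^{d/c_1}$. We have $J/(16\Gamma\epsilon)\le h^2\le J/(4\Gamma\epsilon)$, so $h^2\ge J$ and
$$4\epsilon D\le J\lambda\le16\epsilon D.\tag{1}$$
Also $D=\Gamma h^44^J\le n^{1/(50d)}\le\Delta^{1/50}$. Hence $I\ge1$, $I=\Omega(\log\Delta/\log n)$, and
$$D^I\le\Delta^{1/50},\qquad JI(2D+1)^d\le n^{1/3},\qquad JIh^{d+1}\le\Delta^{1/4},\qquad\epsilon\ge\Delta^{-1/100}.\tag{2}$$
Finally, let $q=\max\{2,\min\{\lfloor1/(3\delta)\rfloor,\lfloor\sqrt n\rfloor\}\}$, so that $(q-1)\delta\le1/3$.

### 3.1. A submodular cost function

Fix an algorithm using $s$ bits. Translate the grid to a set $U\subset\mathbb Z^d$ containing all integer points of $[-\Delta/3,\Delta/3]^d$. For each $v\in U$, insert $X_v$ copies of $v$, where the $X_v$ are independent and uniform in $\{0,\dots,q-1\}$. Let $M$ be the resulting memory state and $\mathcal R$ the algorithm's random string. With $\mathrm H$ denoting entropy, define for $A,B\subseteq U$
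$$\rho(A)=\mathrm H(M\mid X_{U\setminus A},\mathcal R),\qquad\rho(B\mid A)=\rho(A\cup B)-\rho(A).$$
Then $\rho(\emptyset)=0$ and $\rho\le s$. For $v\notin A$, independence and the symmetry of mutual information give
$$\rho(\{v\}\mid A)=\log q-\mathrm H(X_v\mid M,X_{U\setminus(A\cup\{v\})},\mathcal R).\tag{3}$$
This is nonnegative and cannot increase as $A$ grows. So $\rho$ is monotone and submodular.

A *shear* is a map $g(x,y)=(x+c,\ y+a\cdot x+b)$ with $c,a\in\mathbb Z^m$ and $b\in\mathbb Z$. Its *size* is the largest absolute value of an entry of $(c,a,b)$. Let $Q=\lfloor\Delta^{1/3}\rfloor$, and let $\mathcal G$ be the set of shears with $c,a\in[Q]^m$ and $b\in[Q^2]$.

Let $E=\Delta^{1/20}$ and $V=\mathbb Z^d\cap[-E,E]^d$. Every $g\in\mathcal G$ maps the integer points of $[-\Delta^{1/10},\Delta^{1/10}]^d$, and in particular $V$, into $U$. For $A,B\subseteq V$, define the *cost of $B$ given $A$* as
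$$F(B\mid A)=\mathbb E_{g\in\mathcal G}\ \rho(gB\mid gA).$$

LEMMA 3.3. *The following hold whenever all the sets involved lie in $V$.*

1. *$F(B\mid A)$ is nondecreasing in $B$ and nonincreasing in $A$.*
2. *$\sum_{j=1}^rF(B_j\mid A\cup B_1\cup\dots\cup B_{j-1})=F(B_1\cup\dots\cup B_r\mid A)\le s$.*
3. *If $g'$ is a shear of size at most $E$, then $|F(g'B\mid g'A)-F(B\mid A)|\le s\Delta^{-1/4}$.*

PROOF. Part 1 follows from monotonicity and submodularity of $\rho$. The sum in part 2 telescopes.

For part 3, if $g$ and $g'$ have parameters $(c,a,b)$ and $(c',a',b')$, then $g\circ g'$ has parameters
$$(c+c',\ a+a',\ b+b'+a\cdot c').$$
The map $g\mapsto g\circ g'$ is injective. The fraction of $\mathcal G$ that it sends outside $\mathcal G$ is at most
$$\frac{2mE}{Q}+\frac{E+mQE}{Q^2}\le\Delta^{-1/4}.$$
So the distributions of $g$ and $g\circ g'$ are within total variation distance $\Delta^{-1/4}$. The quantity being averaged lies in $[0,s]$. □

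The next lemma is the only place where we use the correctness of the algorithm. Gaining a factor $\log(1/\delta)$ by testing each possible value of a symbol is an idea from [Jayram and Woodruff 2013].

LEMMA 3.4. *Let $y_0,y_1\le E$ be positive integers with $y_1\ge4\epsilon y_0$. Let $Y\subseteq V$ have at most $n^{1/3}$ points, all with $-y_0\le y\le0$, and let $p=(0,y_1)$. Then $F(\{p\}\mid Y)\ge0.08\log q$.*

PROOF. Fix $g\in\mathcal G$ with slope $a$, and put $\sigma=\sqrt{1+|a|^2}$. We describe a decoder for $X_{gp}$ that knows $M$, $\mathcal R$, and all $X_v$ with $v\notin g(Y\cup\{p\})$.

The decoder resumes the algorithm and deletes all the points it knows. It then inserts the $2m$ *anchors* $g(\pm Re_i,-y_0)$, where $R=\lfloor\Delta^{1/10}\rfloor$ and $e_1,\dots,e_m$ is the standard basis. The anchors lie in $U\setminus gV$. The multiset now has at most $q(n^{1/3}+1)+2m\le n$ points.

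If $gp$ is absent, the multiset lies between the images of the hyperplanes $y=0$ and $y=-y_0$. Its width is then at most $y_0/\sigma$.

Suppose that $gp$ is present, and let $w$ be the directional width along a unit vector $(v,v_0)$. We have
$$(v,v_0)\cdot g(x,y)=(v+v_0a)\cdot x+v_0y+\text{const}.$$
Opposite anchors show that $w\ge2R|v+v_0a|/\sqrt m$. Their midpoint and $gp$ show that $w\ge(y_0+y_1)|v_0|$. Let $\epsilon'=\min\{\epsilon,1\}$. By (2), $(y_0+y_1)\sqrt m/(2R)\le\epsilon'$. Hence
$$1\le|v+v_0a|+\sigma|v_0|\le w\Big(\frac{\sqrt m}{2R}+\frac{\sigma}{y_0+y_1}\Big)\le\frac{w\sigma(1+\epsilon')}{y_0+y_1}.$$
Since $(1+\epsilon)(1+\epsilon')<1+4\epsilon$, the width exceeds $(1+\epsilon)y_0/\sigma$. Thus a correct estimate reveals whether $gp$ is present.

For $r=0,1,\dots,q-2$, the decoder obtains an estimate after deleting $r$ copies of $gp$. It stops and returns $r$ as soon as $gp$ is reported absent, and returns $q-1$ if this never happens. For fixed $X$, the streams with $r\le\min\{X_{gp},q-2\}$ are legal and do not depend on $\mathcal R$. If all of them are answered correctly, the decoder is right. Its error probability is therefore at most $(q-1)\delta\le1/3$.

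By Fano's inequality, the conditional entropy of $X_{gp}$ in (3) is at most $0.919+\frac13\log(q-1)\le0.92\log q$. Averaging over $g$ completes the proof. □

### 3.2. A tower and a sequence of caps

For $j\in[J]$, let $\ell_j=2^{J-j}$. The *slab* and the boxes of the *tower* are
$$\Sigma=\{(x,y)\in\mathbb R^d:-D\le y\le0\},\qquad B_j=\{(x,y)\in\mathbb Z^d:\|x\|_\infty\le\ell_j,\ (j-1)\lambda<y\le j\lambda\}.$$

We now place sheared copies of the boxes along the paraboloids $y=-\tau|x|^2$. A *cap of type $j$* is specified by $t\in\{0,\dots,h^2-1\}$ and $w\in\{h+1,\dots,2h\}^m$. Writing $\ell=\ell_j$, put
$$\tau=\Big(4-\frac{2t}{h^2}\Big)\frac{\lambda}{\ell^2},\qquad z=2d\ell w,\qquad\eta(x,y)=y+2\tau z\cdot x-\tau|z|^2.$$
Here $\tau=4^j(4h^2-2t)$ is an integer, and $2\lambda/\ell^2<\tau\le4\lambda/\ell^2$. The cap and its shear are
$$C=\{(x,y)\in\mathbb Z^d:\|x-z\|_\infty\le\ell,\ 0<\eta(x,y)\le\lambda\},\qquad g_C(x,y)=\big(x-z,\ \eta(x,y)+(j-1)\lambda\big).$$
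Thus $g_CC=B_j$, and there are $N=h^{d+1}$ caps of each type.

We will use the identity
$$y+\tau|x|^2=\eta(x,y)+\tau|x-z|^2.\tag{4}$$
Together with the definitions, it shows that every $(x,y)\in C$ satisfies
$$x\in[2dh\ell,\,6dh\ell]^m,\qquad0<y+\tau|x|^2\le4d\lambda,\qquad y\ge-144d^3h^2\lambda.\tag{5}$$
In particular, $C\subset[0,D]^m\times[-D,D]$. We also have
$$8d^2h^2\lambda\le\tau|z|^2\le64d^3h^2\lambda.\tag{6}$$

These objects form *level* 0. For $0\le i<I$, level $i$ consists of their images under scaling by $D^i$. The shear of a scaled cap has the same slope, and its translation parameters are multiplied by $D^i$.

Order all caps by increasing level, then by decreasing $j$, then by increasing $t$, and then arbitrarily. Within a level, $\tau$ is nonincreasing in this order. Let $A(C)$ be the union of the caps that precede $C$.

LEMMA 3.5. *If $C$ has level $i$ and type $j$, then*
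$$g_CA(C)\subseteq D^i(\Sigma\cup B_1\cup\dots\cup B_{j-1}).$$
*Moreover, $g_C$ has size at most $E$, and $C$, $A(C)$ and their images under $g_C$ lie in $V$.*

PROOF. Divide all coordinates by $D^i$. Let $\ell,\tau,z,\eta$ belong to $C$. Take $(x,y)\in A(C)$, and write $\xi=x-z$ and $\eta=\eta(x,y)$. At every level up to $i$, the vector $x$ is nonnegative and $y\ge-144d^3h^2\lambda$. So (6) gives
$$\eta\ge y-\tau|z|^2\ge-208d^3h^2\lambda=-D.$$
Hence the image of the point is not below the slab.

Suppose first that the point comes from a lower level. Then $x\in[0,1]^m$ and $y\le1$. Every coordinate of $z$ is at least 4, so $2z\cdot x\le|z|^2/2$. By (6) and $h^2\ge J$,
$$\eta\le1-\tau|z|^2/2\le-h^2\lambda\le-J\lambda.$$
The image therefore lies in $\Sigma$.

Now suppose that the point comes from a cap of the same level, with parameters $\ell'$ and $\tau'\ge\tau$. We claim that
$$\eta\le-\lambda|\xi|^2/\ell^2.\tag{7}$$
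There are two cases.

- *$\tau'>\tau$.* Then $\tau'-\tau\ge2\lambda/(h\ell')^2$. For equal types this is the spacing of the values of $\tau$. For different types it follows from $\tau'\ge(2+2/h^2)\lambda/\ell'^2$ and $\tau\le\lambda/\ell'^2$. Applying (5) to the earlier cap,
$$y+\tau|x|^2\le4d\lambda-(\tau'-\tau)|x|^2\le4d\lambda-8d^2\lambda\le0.$$
By (4), $\eta\le-\tau|\xi|^2$, which implies (7).
- *$\tau'=\tau$.* The two caps have the same type and different centers, so $|\xi|^2\ge(2d-1)^2\ell^2\ge4d\ell^2$. By (4) and (5), $\eta\le4d\lambda-2\lambda|\xi|^2/\ell^2$, which again implies (7).

The image $(\xi,\eta+(j-1)\lambda)$ is an integer point. If it is not in $\Sigma$, then $-r\lambda<\eta\le-(r-1)\lambda$ for some $1\le r\le j-1$. By (7),
$$|\xi|\le\sqrt r\,\ell\le2^r\ell=\ell_{j-r},$$
so the image lies in $B_{j-r}$. This proves the inclusion.

Finally, the entries of the slope $2\tau z$ are at most $32dh\lambda\le D$. In the rescaled coordinates, the translation parameters of $g_C$ and the coordinates of all points considered are at most $\max\{D,J\lambda\}$ in absolute value. By (1) and (2), in the original coordinates they are at most $(1+16\epsilon)D^I\le E$. □

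### 3.3. Comparing the costs

PROOF OF THEOREM 3.1. By Lemma 3.3(2), the costs $F(C\mid A(C))$ of all caps sum to at most $s$. Choose a level $i$ that contributes at most $s/I$. At this level, let $C_j$ be a cheapest cap among the $N$ caps of type $j$. Write $A_j=A(C_j)$ and $g_j=g_{C_j}$. Then
$$\sum_{j=1}^JF(C_j\mid A_j)\le\frac{s}{IN}.\tag{8}$$

Let $B'_j=D^iB_j=g_jC_j$, and define
$$Y=D^i\Sigma\cap\bigcup_{j=1}^Jg_jA_j,\qquad p=(0,D^iJ\lambda)\in B'_J.$$
The caps of one level contain at most $(2D+1)^d$ points in total, so $|Y|\le n^{1/3}$ by (2). By (1), Lemma 3.4 applies with $y_0=D^{i+1}$ and $y_1=D^iJ\lambda$. By Lemma 3.5, $g_jA_j\subseteq Y\cup B'_1\cup\dots\cup B'_{j-1}$. Using Lemma 3.3, then (8), and then (2), we obtain
$$\begin{aligned}
0.08\log q&\le F(\{p\}\mid Y)\le F(B'_1\cup\dots\cup B'_J\mid Y)\\
&=\sum_{j=1}^JF(B'_j\mid Y\cup B'_1\cup\dots\cup B'_{j-1})\\
&\le\sum_{j=1}^JF(g_jC_j\mid g_jA_j)\\
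&\le\frac{s}{IN}+Js\Delta^{-1/4}\le\frac{2s}{IN}.
\end{aligned}$$
Therefore
$$s\ge0.04\,Ih^{d+1}\log q=\Omega\Big(\frac{\log\Delta}{\log n}\Big(\frac{\log n}{\epsilon}\Big)^{(d+1)/2}\log q\Big).$$
Since $\log q=\Omega(\min\{\log(1/\delta),\log n\})$, this is the stated bound. When $\delta=1/3$ we have $q=2$, and every stream in the proof keeps all multiplicities at most one. □

PROOF OF COROLLARY 3.2. The first statement is Theorem 3.1 with $n=\Delta^d$ and $\delta=1/3$.

For the second, run the same proof with $n=\Delta^d$, $\delta=1/3$, the constant $\epsilon=\alpha-1$, and a single level, $I=1$. For large $\Delta$ we have $J\ge4\Gamma\epsilon$, so $h=\Theta_\alpha(\sqrt{\log\Delta})$, and (1), (2) and $(1+16\epsilon)D\le E$ all hold. The only other use of $\epsilon\le\epsilon_0$ was the inequality $h^2\ge J$. It was needed only for points from lower levels in Lemma 3.5, and now there are none. Hence $s\ge0.04\,h^{d+1}=\Omega_\alpha(\log^{(d+1)/2}\Delta)$. □
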